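# The Label Complexity of Tracking a Drifting Target Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fraction of labels an active learner must request to maintain error rate $\epsilon$ against a target concept that changes by at most $\Delta$ per round, under a fixed unknown distribution. For every VC class, every small $\Delta$, and $\epsilon$ down to order $\sqrt{\Delta}$, this fraction is $0$, $\Theta(\Delta/\epsilon)$, or $\Theta(\Delta/\epsilon^2)$, with no logarithmic factors. The last rate is that of a learner requesting labels on a fixed schedule. The case is decided by a combinatorial quantity we call the *spider number*, which can be finite even when the star number is infinite. Consequently, some classes admit only constant-factor minimax savings from active learning when the target is fixed, yet can be tracked at the optimal order of error using an $O(\sqrt{\Delta})$ fraction of the labels.

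## 1 Introduction

A classifier deployed in a changing environment has to be maintained, and the main recurring cost of maintaining it is often the labeling of new data. We study this cost in the model of Helmbold and Long [HL94]. Points arrive independently from a fixed distribution, and their labels come from a target concept that may change, on each round, on a set of probability at most $\Delta$. After predicting a label, the learner decides whether to request the true one.

Hanneke, Kanade, and Yang [HKY15] analyzed this active version of the model. For a class of VC dimension $d$ and disagreement coefficient $\theta$, they obtained mistake rate $\tilde O(\sqrt{d\Delta})$ from an $\tilde O(\theta\sqrt{d\Delta})$ fraction of the labels. Their methods periodically restart an algorithm designed for a fixed target, and so they inherit its limitations. For a fixed target, substantial savings under every distribution are possible only when the *star number* of the class is finite [HY15].

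Tracking, however, need not be as hard as repeated learning. A tracker already knows roughly where the target was, and the target can only leave that place in small steps. This raises the question studied here: *for which classes does choosing the labels make it cheaper to keep up with the target, and by how much?*

We answer this for every VC class. The obstruction to savings is a *spider*: a concept from which the target can depart gradually in many unrelated directions. If the class contains arbitrarily large spiders, no method improves on a fixed labeling schedule by more than a constant factor. Otherwise, a constant number of labels suffices for each distance $\epsilon$ the target may travel, even if locating the target initially takes $\Omega(1/\epsilon)$ labels. No intermediate rate occurs.

For instance, consider data with a numerical attribute $u$ and a categorical attribute $v$, and the two classes of rules

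$$\text{“}u\le z\ \text{ and }\ v=a\text{”},\qquad\qquad \text{“}u\le z\ \text{ or }\ v=a\text{”}.$$

For a fixed target, both have minimax label complexity of order $1/\epsilon$. To track a drifting target with error of order $\sqrt\Delta$, the first class needs a constant fraction of the labels, while the second needs a fraction of order $\sqrt\Delta$.

The upper bound is the main technical contribution. It rests on a structure theorem: without large spiders, almost all of the change a target can make near a given concept lies in a single small region. Our algorithm keeps a labeled sample and replaces only the part of it that lies in this region.

## 2 Definitions and Notation

Let $\mathbb C$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d$, where $1\le d<\infty$. We adopt the usual measurability conventions of VC theory. Write $\{h\ne g\}=\{x:h(x)\ne g(x)\}$ and $\mathrm{Log}(x)=\ln\max\{x,e\}$.

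The points $X_1,X_2,\ldots$ are independent with distribution $\mathcal P$. The set $S_\Delta$ consists of the nonrandom sequences $\mathbf h^*=(h_t^*)$ in $\mathbb C$ with $\mathcal P(h_t^*\ne h_{t+1}^*)\le\Delta$ for all $t$. On round $t$, the algorithm sees $X_t$, predicts $\hat Y_t$, and may then request $Y_t=h^*_t(X_t)$. It receives no other feedback. It may be randomized, and may depend on $\mathbb C$, $\Delta$, and the desired error rate, but not on $\mathcal P$.

The *mistake rate* is the limit superior, as $T\to\infty$, of the expected number of mistakes in the first $T$ rounds divided by $T$. The *label rate* is defined in the same way from the number of requests. Let $Q(\epsilon,\Delta)$ be the infimum of those $q$ for which some algorithm has mistake rate at most $\epsilon$ and label rate at most $q$, for every $\mathcal P$ and every $\mathbf h^*\in S_\Delta$.

**Definition 1.** Fix $f\in\mathbb C$, called the *center*. A *leg* of length $n$ is a sequence of pairs $(h_1,x_1),\ldots,(h_n,x_n)$ in $\mathbb C\times\mathcal X$ such that

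$$h_j(x_{j'})\ne f(x_{j'})\iff j'\le j .$$

Two pairs $(h,x)$ and $(h',x')$ are *compatible* if $h(x')=f(x')$ and $h'(x)=f(x)$. An *$(s,n)$-spider* consists of $s$ legs of length $n$ with a common center, in which any two pairs from different legs are compatible. The *spider number* $\lambda\in\{0,1,\ldots,\infty\}$ is the supremum of those $s\ge 0$ for which $\mathbb C$ has an $(s,n)$-spider for every $n$.

Thus each leg flips its own points one at a time and leaves the other legs alone. The points of a spider are necessarily distinct.

## 3 Background: Labels With and Without Drift

### 3.1 Passive Tracking

With all labels available, error $O(\sqrt{d\Delta})$ is achievable [Lon99], and this is optimal for halfspaces and rectangles [HL94]. A learner that requests every $k$-th label sees a target with drift $k\Delta$. A fixed schedule therefore gives $Q(\epsilon,\Delta)=O(d\Delta/\epsilon^2)$. More recent work on passive tracking concerns unknown drift [MU23], and label noise and computation [MCDD26].

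### 3.2 Active Tracking

Let $\epsilon_\Delta=\sqrt{d\Delta}\,\mathrm{Log}(1/(d\Delta))$. Theorem 4 of [HKY15] gives mistake rate $O(\epsilon_\Delta\mathrm{Log}(d/\Delta))$. Its bound on the label rate is larger by the factor $\theta_{\mathbb C}(\epsilon_\Delta)$, the disagreement coefficient. To our knowledge, this is the best previous result for general classes in this model. Selective sampling has also been studied for drifting linear predictors on arbitrary sequences [MC14], and for a fixed target under a drifting distribution [Yan11].

### 3.3 Stars and Thresholds

The star number $\mathfrak s$ of Hanneke and Yang [HY15] is the supremum of those $s$ for which there is an $(s,1)$-spider, so $\lambda\le\mathfrak s$. They show that $\sup_{\mathcal P}\theta_{\mathbb C}(\epsilon)=\min\{\mathfrak s,1/\epsilon\}$, and that learning a fixed target takes $\Omega(1/\epsilon)$ labels when $\mathfrak s=\infty$. The bound of Section 3.2 therefore gives no distribution-free savings for such classes.

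A single leg is a system of thresholds relative to a base concept, as in [LKFS22]. By the correspondence between thresholds and trees [She78, Hod97, ALMM19], $\lambda=0$ exactly when the Littlestone dimension is finite. Classes shaped like spiders serve in [HS26] as extremal examples for a bound on cardinality. We know of no earlier use of them as an excluded configuration.

### 3.4 Classical Tools

We use the following five results. Recall that a class has Littlestone dimension at least $k$ if some complete binary tree of depth $k$, with an argument at each internal node, has every root-to-leaf path realized by a function in the class.

**(F1)** [She78, Hod97; ALMM19, Theorem 3]. For every $N$ there is a $k$ such that any class of Littlestone dimension at least $k$ has functions $\phi_1,\ldots,\phi_N$ and arguments $z_1,\ldots,z_N$ with $\phi_a(z_b)=1\iff a\le b$.

**(F2)** [Erd64]. For all $s,n\ge1$ and $\gamma\in(0,1]$ there is an $N\ge n$ such that every subset of $\{1,\ldots,N\}^s$ of size at least $\gamma N^s$ contains a product $J_1\times\cdots\times J_s$ with all $|J_i|=n$.

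**(F3)** [Hau95]. Under any probability measure, a subset of $\mathbb C$ whose pairwise disagreement probabilities exceed $\beta\in(0,1)$ has at most $e(d+1)(2e/\beta)^d$ elements.

**(F4)** (Vapnik's relative deviation bound; see [HKY15, Lemma 1].) There is a universal $c'$ with the following property. Fix $g\in\mathbb C$ and draw $N$ independent points from a distribution $P$. With probability at least $63/64$, every $h\in\mathbb C$ has $P(h\ne g)\le(2k(h)+c'd\,\mathrm{Log}(N/d))/N$, where $k(h)$ counts the sample points in $\{h\ne g\}$.

**(F5)** [HLW94]. The subgraph of the Boolean cube induced by a set of VC dimension $v$ has an orientation with all out-degrees at most $v$.

## 4 A Characterization by the Spider Number

Our main result is the following. Throughout, $c$ is a universal constant, and $c=1100$ suffices.

**Theorem 1.** *For every $\mathbb C$ there is a $\Delta_0>0$ such that, whenever $0<\Delta\le\Delta_0$ and $c\sqrt{d\Delta}\le\epsilon\le1/13$,*

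$$Q(\epsilon,\Delta)=\begin{cases}0&\text{if }\lambda=0,\\ \Theta(\Delta/\epsilon)&\text{if }1\le\lambda<\infty,\\ \Theta(\Delta/\epsilon^2)&\text{if }\lambda=\infty.\end{cases}$$

*The implied constants depend only on $d$ and $\lambda$. At $\epsilon=c\sqrt{d\Delta}$, we have $Q=O(\lambda^2\sqrt{d\Delta})$ if $\lambda<\infty$ and $Q=\Omega(1/d)$ otherwise, with universal constants.*

This section gives examples and the lower bounds. The upper bounds occupy Sections 5 and 6.

### 4.1 Examples

Thresholds on the line have $\lambda=2$. Intervals have $\lambda=\infty$, since an interval can grow from any of many separate places. Halfplanes also have $\lambda=\infty$, as one sees by placing the points on a circle.

We now verify the example from the introduction. On $\mathcal X=\mathbb R\times\mathbb N$, let $\mathbb C_\wedge$ consist of the functions $\mathbb 1[u\le z\text{ and }v=a]$ of $(u,v)$, and let $\mathbb C_\vee$ consist of the functions $\mathbb 1[u\le z\text{ or }v=a]$. Both are parametrized by $(z,a)\in\mathbb R\times\mathbb N$.

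**Proposition 1.** *Both classes have VC dimension at most $2$, infinite star number, and infinite Littlestone dimension. However, $\lambda(\mathbb C_\wedge)=\infty$, while $1\le\lambda(\mathbb C_\vee)\le3$.*

*Proof.* In each construction the center has parameters $(0,1)$. In $\mathbb C_\wedge$, let the $j$-th pair of leg $i$ consist of the concept with parameters $(j,i)$ and the point $(j,i)$. This gives spiders of every size. Two points that can both be labeled $1$ share a category, and then cannot be shattered.

In $\mathbb C_\vee$, the concepts $(0,i)$ and points $(1,i)$, $i\ge2$, give arbitrarily large stars. The concepts $(j,1)$ and points $(j,2)$, $j\ge1$, give arbitrarily long legs. For the upper bounds we exclude two patterns.

(i) There are no three concepts $h_i$ and three points $x_j=(u_j,v_j)$ with $h_i(x_j)=0\iff i=j$. Suppose there were, with $u_1\le u_2\le u_3$. The threshold of $h_1$ is below $u_1$, so $v_2=v_3$. Then $h_2(x_2)=0$ forces $h_2(x_3)=0$, a contradiction. In particular, $d\le2$.

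(ii) There is no $(2,2)$-spider whose center is $0$ on all four points. The concepts of each leg would label its points $(1,0)$ and $(1,1)$, which category tests alone cannot do. So the largest threshold $z^{(i)}$ in leg $i$ is at least the smallest first coordinate $u^{(i)}$ in that leg. Compatibility then gives $z^{(1)}<u^{(2)}\le z^{(2)}<u^{(1)}\le z^{(1)}$, which is impossible.

In a $(4,3)$-spider, each leg has two points on which the center takes the same value. This value is $1$ for three legs or $0$ for two legs, contradicting (i) or (ii). ∎

The savings for $\mathbb C_\vee$ do not come from the target being confined to part of the class. Under the uniform distribution on $(0,1]\times\{1,\ldots,m\}$, the target can reach every concept: it raises $z$ to $1$, changes $a$, and lowers $z$ again.

### 4.2 Lower Bounds

**Theorem 2.** *For $0<\Delta\le\epsilon\le1/13$,*

$$Q(\epsilon,\Delta)\ \ge\ \frac{\Delta}{156\,\epsilon}\,\min\Big\{\lambda,\frac1{26\,\epsilon}\Big\}.$$

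The construction combines the moving thresholds of [HL94] with the stars of [HY15].

*Proof.* Assume $\lambda\ge1$. Let $n=\lceil12\epsilon/\Delta\rceil\le13\epsilon/\Delta$ and $s=\min\{\lambda,\lfloor1/(13\epsilon)\rfloor\}$, so that $sn\Delta\le1$. Take an $(s,n+1)$-spider with center $f$ and pairs $(h_{i,j},x_{i,j})$. Put $h_{i,0}=f$ and $A_i=\{x_{i,1},\ldots,x_{i,n}\}$. Let $\mathcal P$ give mass $\Delta$ to each point of each $A_i$, and the remaining mass to $x_{1,n+1}$.

Divide time into cycles of $3n$ rounds. Independently, each cycle has type $0$ with probability $1/2$, and each type $i\in\{1,\ldots,s\}$ with probability $1/(2s)$. In type $0$, the target stays at $f$. In type $i$, it runs through $h_{i,1},\ldots,h_{i,n}$, stays at $h_{i,n}$ for $n$ more rounds, and returns through $h_{i,n-1},\ldots,h_{i,0}$. Every resulting sequence is in $S_\Delta$.

Fix an algorithm and a cycle. Run $s+1$ copies of the algorithm, one for each type of this cycle, with the same points, internal randomness, and earlier types. Let $m_i$ be the expected number of mistakes of copy $i$ in the cycle. Let $p_i$ be the probability that copy $0$ requests the label of a point of $A_i$ in the cycle.

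Consider a round $t$ in the middle third. The event that copy $0$ has made no such request before round $t$ has probability at least $1-p_i$, and is independent of $X_t$. On this event, copies $0$ and $i$ make the same prediction, so one of them errs if $X_t\in A_i$. Since the sets $A_i$ are disjoint,

$$\sum_{i=0}^s m_i\ \ge\ n^2\Delta\sum_{i=1}^s(1-p_i).\tag{1}$$

Let $\bar m$ and $\bar q$ be the expected numbers of mistakes and requests in the cycle when its type is random. Then $\bar m\ge\frac1{2s}\sum_im_i$ and $\bar q\ge\frac12\sum_ip_i$. Hence

$$\frac{\bar m}{3n}+\frac{n^2\Delta}{s}\cdot\frac{\bar q}{3n}\ \ge\ \frac{n\Delta}6 .$$

Suppose the algorithm has rates at most $\epsilon$ and $q$ for every sequence in $S_\Delta$. Averaging over cycles and applying the reverse Fatou lemma gives $\epsilon+n^2\Delta q/s\ge n\Delta/6$. Since $\epsilon\le n\Delta/12$, we obtain $q\ge s/(12n)\ge s\Delta/(156\epsilon)$. Finally, $\lfloor 1/(13\epsilon)\rfloor\ge1/(26\epsilon)$. ∎

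*Remark.* Take instead $s=1$ and $n=\lfloor(6\Delta)^{-1/2}\rfloor$, for $\Delta\le1/6$. Then $p_1\le3n^2\Delta\le1/2$ for every algorithm, and (1) forces mistake rate $\Omega(\sqrt\Delta)$. So when $\lambda\ge1$, the lower limit on $\epsilon$ in Theorem 1 is necessary up to a factor $O(\sqrt d)$.

## 5 Where the Target Can Move

In this section, $\mu$ is a finitely supported measure on $\mathcal X$ of total mass at most $1$, and $\delta>0$. Let $\mathrm B_\mu(f,r)=\{h\in\mathbb C:\mu(h\ne f)\le r\}$. A *$\delta$-path* is a sequence $g_0,\ldots,g_m$ in $\mathbb C$ with $\mu(g_{i-1}\ne g_i)\le\delta$ for all $i$.

When $\mathfrak s=\infty$, the concepts of a small ball may collectively disagree everywhere. The next theorem shows that the endpoints of paths *inside* the ball are far more constrained.

**Theorem 3.** *Suppose $\lambda<\infty$. There is a $K\ge1$, depending only on $\mathbb C$, such that for all $\mu$, $\delta$, $f\in\mathbb C$, and $r\ge0$, there is a set $R$ with the following properties.*

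1. *$R$ is a union of at most $1/\delta$ sets $\{g\ne g'\}$ with $g,g'\in\mathbb C$.*
2. *$\mu(R)\le32\lambda r$.*
3. *If $g,g'$ are the endpoints of a $\delta$-path contained in $\mathrm B_\mu(f,r)$, then $\mu(\{g\ne g'\}\setminus R)\le K\delta$.*

The bound in Property 3 depends neither on the radius nor on the length of the path. Regions that capture most of the disagreement in a set of classifiers were used for fixed targets by Zhang and Chaudhuri [ZC14]. Here, the restriction to paths is what makes a small region possible. The case $\lambda=0$ is in the spirit of Keisler's theorem that measures are atomic on stable formulas [Kei87].

We first show that a path that travels far must contain a long leg.

**Lemma 1.** *For every $N$ there is an $F(N)\ge1$ such that the following holds. Let $g_0,\ldots,g_m$ be a $\delta$-path, let $f\in\mathbb C$, and let $A\subseteq\{g_0\ne g_m\}$ have $\mu(A)\ge F(N)\delta$. Then there is a leg of length $N$ with center $f$, whose concepts lie on the path and whose points lie in $A$.*

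*Proof.* Let $D_i=\{g_i\ne f\}$. Any $B\subseteq A$ is partitioned by $B\cap D_0$ and $B\cap D_m$, so $\mu(B)/2$ lies between their masses. Consecutive values of $\mu(B\cap D_i)$ differ by at most $\delta$, so one of them is within $\delta/2$ of $\mu(B)/2$. The corresponding $D_i$ splits $B$ into two parts $B'$, each satisfying

$$\mu(B')+\delta\ge(\mu(B)+\delta)/2 .$$

Take $k$ from (F1), set $F(N)=2^k$, and split $A$ recursively to depth $k$. Every final part has $\mu(B')+\delta>\delta$, and so is nonempty. Thus the functions $i\mapsto\mathbb 1[x\in D_i]$, indexed by $x\in A$, form a class of Littlestone dimension at least $k$. By (F1), there are $x_1,\ldots,x_N\in A$ and $i_1,\ldots,i_N$ with $x_a\in D_{i_b}\iff a\le b$. The pairs $(g_{i_j},x_j)$ form the leg. ∎

*Proof of Theorem 3.* Let $s=\lambda+1$, and choose $n$ so that there is no $(s,n)$-spider. Take $N$ from (F2) with $\gamma=4^{-s}/2$, and set $K=2F(N)$.

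Start with $R=\emptyset$. While some path violates Property 3, add the piece $A=\{g\ne g'\}\setminus R$ to $R$. The pieces are disjoint and have mass greater than $K\delta$, so this stops within $1/\delta$ steps. Properties 1 and 3 then hold.

If $\lambda=0$, any piece would give a $(1,n)$-spider by Lemma 1, so $R=\emptyset$. Suppose then that $\lambda\ge1$ and $\mu(R)>32\lambda r$. We will construct an $(s,n)$-spider.

First we spread weighted legs over $R$. For each piece $A$, start with the residual measure $\mu'=\mu(\cdot\cap A)$. While $\mu'(A)\ge\mu(A)/2$, the support of $\mu'$ has $\mu$-mass at least $F(N)\delta$. Lemma 1 then gives a leg $L$ of length $N$ with center $f$, with concepts in $\mathrm B_\mu(f,r)$ and points in that support. Give $L$ the weight $w_L$ equal to the least residual mass of its points, and subtract $w_L$ from the residual mass of each of them. The support shrinks at each step, so the process ends. Taking all pieces together,

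$$\sum_{L\ni x}w_L\le\mu(\{x\})\ \text{ for every point }x,\qquad N\sum_Lw_L\ge\mu(R)/2 .$$

Draw a random pair $(h,x)$ by choosing a leg with probability proportional to its weight, and then one of its pairs uniformly. By the display, $\mathbb P(x\in D)\le2\mu(D)/\mu(R)$ for every set $D$. Also, $\mu(h\ne f)\le r$ always. Two independent draws are therefore incompatible with probability at most

$$\frac{4r}{\mu(R)}\le\frac1{8\lambda}\le\frac1{4s}.$$

Among $2s$ independent draws, the expected number of incompatibilities is less than $s/2$. With probability at least $1/2$ there are at most $s$ of them, and removing one draw from each leaves at least $s$ mutually compatible draws. By a union bound over the $\binom{2s}s\le4^s$ subsets, $s$ independent draws are mutually compatible with probability at least $\gamma$.

Conditioning on the legs drawn, we find legs $L_1,\ldots,L_s$ for which at least $\gamma N^s$ of the index tuples $(j_1,\ldots,j_s)$ select mutually compatible pairs. By (F2), these tuples include a product $J_1\times\cdots\times J_s$ with all $|J_i|=n$. Restricting each $L_i$ to the indices in $J_i$ gives an $(s,n)$-spider, a contradiction. ∎

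## 6 An Algorithm for Classes of Finite Spider Number

We now turn Theorem 3 into the following guarantee.

**Theorem 4.** *Suppose $1\le\lambda<\infty$, and $\Delta>0$ is sufficiently small in terms of $\mathbb C$. For every $\epsilon\in[c\sqrt{d\Delta},1]$ there is an algorithm with the following properties, for every $\mathcal P$ and $\mathbf h^*\in S_\Delta$. It has $\mathbb P(\hat Y_T\ne Y_T)\le\epsilon$ for all $T\ge\mathrm{poly}(d,1/\Delta)$, and its label rate is*

$$O\left(\frac{d\Delta}{\epsilon}\Big(\lambda\,\mathrm{Log}(\lambda)+\lambda^2\,\frac{\sqrt{d\Delta}}{\epsilon}\Big)\right),$$

*with a universal implied constant.*

The algorithm has two parts, which use separate rounds. The first computes nested regions containing nearly all of the target's change over successively shorter windows of time. The second maintains a labeled sample by resampling inside these regions. The regions never depend on that sample, which keeps the resampling from biasing it.

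### 6.1 The Algorithm

The first $t_0$ rounds are used only to form the empirical distribution $\mu$ of the unlabeled points. Write $\mu_U=\mu(\cdot\cap U)$. Let $\mathrm{MOB}(U,f,r)$ be the set $R$ of Theorem 3 for the measure $\mu_U$, with $\delta=2\Delta$. We call it the *mobile region*.

Set $M=32\lambda$ and $\alpha=\epsilon/c\ge\sqrt{d\Delta}$. For a sufficiently large universal constant $c_1\ge6$, define

$$n=\lceil d/\alpha\rceil,\qquad w=2\lceil\alpha/\Delta\rceil,\qquad r_k=2^k\big(16\alpha+4c_1M\sqrt{d\Delta}\big).$$

Let $H$ be the least nonnegative integer with $1024Mr_H\ge1$, and let $H'=\lfloor H/2\rfloor$. Then

$$n\le w/2,\qquad n\le 2d/\alpha,\qquad 2\alpha\le w\Delta\le4\alpha,\qquad 2^H\le\Delta^{-1/2}.\tag{2}$$

Divide the rounds after $t_0$ into *blocks* of $w$ rounds, numbered from $1$. For $0\le k\le H$, a *window of level $k$* consists of the blocks $(i-1)2^k+1,\ldots,i2^k$, for some $i\ge1$. If $k<H$, its *parent* is the window of level $k+1$ that contains it. Each window $I$ receives a region $U_I$, and $U_I=\mathcal X$ at level $H$. The prediction rule $\pi$ is given in Lemma 3 below. Predictions before block $2$ are arbitrary.

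> **Algorithm: PatchworkTracker**
>
> Start with the empty multiset $Z$. For $b=1,2,\ldots$:
>
> 1. In the first half of block $b$, for $k=H-1,\ldots,0$: if a window $I$ of level $k$ begins with block $b$, set $U_I=\mathrm{Shrink}(U_{\mathrm{parent}(I)},r_k)$.
> 2. Set $U(b)=U_I$, where $I$ is the largest window of level $0$, $H'$, or $H$ that ends with block $b$.
> 3. Delete from $Z$ every example whose point lies in $U(b)$.
> 4. In each of the last $n$ rounds $t$ of the block, toss a coin with heads probability $1/4$. If it lands heads and $X_t\in U(b)$, request $Y_t$ and add $(X_t,Y_t)$ to $Z$.
> 5. Set $Z_b=Z$. On each round $t$ of block $b+1$, predict $1$ with probability $\pi(Z_b,X_t)$.

> **Subroutine: Shrink$(U,r)$**
>
> 1. Let $\rho=\mu(U)/(512M)$. If $\rho\le r$, return $U$.
> 2. Let $\eta=\rho/M$ and $m=\lceil c_1d\ln(M)/\rho\rceil$. Let $G$ be a maximal subset of $\mathbb C$ with pairwise $\mu_U$-distances greater than $\eta$. For $g\in G$, let $R_g=\mathrm{MOB}(U,g,2\eta)$.
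> 3. In each of the next $m$ rounds $t$, request $Y_t$ if $X_t\in U$.
> 4. Let $G'$ be the set of $g\in G$ for which some $h\in\mathrm B_{\mu_U}(g,\eta)$ has $h(X_t)=Y_t$ on all of these rounds with $X_t\in U\setminus R_g$.
> 5. If $G'$ is nonempty and has $\mu_U$-diameter at most $60\rho$, pick $g\in G'$ and return $U\cap\mathrm{MOB}(U,g,62\rho)$. Otherwise, return $U$.

Step 4 of Shrink is what avoids a logarithmic factor. Each candidate is tested only outside its own mobile region, so the correct candidate is very rarely eliminated, even with a constant number of labels. A call may fail to shrink the region, but it rarely shrinks it to the wrong place.

### 6.2 Analysis

We first fix $t_0$. Let $\mathcal B$ be the family of sets built from the sets $\{h=1\}$, $h\in\mathbb C$, and their complements, by formulas in $\cap$ and $\cup$ with at most $L=\lfloor\Delta^{-2}\rfloor$ leaves. By Sauer's lemma, $\mathcal B$ has at most $2^{O(L)}(v+1)^{dL}$ traces on $v$ points, so its VC dimension is $\mathrm{poly}(d,1/\Delta)$. By uniform convergence [VC71], for some $t_0=\mathrm{poly}(d,1/\Delta)$, with probability at least $1-\Delta$,

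$$|\mu(B)-\mathcal P(B)|\le\Delta\quad\text{for all }B\in\mathcal B.\tag{3}$$

We apply (3) only to sets formed from at most $H+1$ mobile regions and one set $\{h\ne g\}$. These need $O(\Delta^{-1}\log(1/\Delta))$ leaves, and so belong to $\mathcal B$ for small $\Delta$.

Failure of (3) adds at most $\Delta$ to each mistake probability and to the label rate. From now on, we condition on a $\mu$ satisfying (3). In particular, the targets form a $2\Delta$-path under every $\mu_U$.

**Lemma 2.** *Consider a call $\mathrm{Shrink}(U,r)$ made by the algorithm, with output $U'$, and condition on everything before it.*

*(a) The call takes at most $2c_1d\ln(M)/r$ rounds, and requests $O(dM\ln M)$ labels in expectation.*

*(b) $\mathbb E\,\mu(U')\le\mu(U)/4+512Mr$.*

*(c) Let $J$ be an interval of rounds containing those of the call, with $2\Delta|J|\le r$. For all $t,t'\in J$,*

$$\mathbb E\,\mu_U(\{h_t^*\ne h_{t'}^*\}\setminus U')\le K'\Delta,$$

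*where $K'$ depends only on $\mathbb C$.*

*Proof.* All claims are immediate if $\rho\le r$. Assume $\rho>r$, so that $\rho\ge4c_1M\sqrt{d\Delta}$. The definitions then give

$$c_1d\ln M\le m\rho\le2c_1d\ln M,\qquad 2m\Delta\le\eta\le\rho/32,\qquad m\le\sqrt{d/\Delta}.\tag{4}$$

By (3), $511M\rho\le\mathcal P(U)\le513M\rho$. The expected number of requests is thus $m\mathcal P(U)\le1026c_1dM\ln M$, and (a) follows.

Let $h^\circ$ be the target on the first round of the call. Choose $g^\circ\in G$ within $\mu_U$-distance $\eta$ of $h^\circ$. By (4), the targets during the call form a path in $\mathrm B_{\mu_U}(g^\circ,2\eta)$. For each round $t$ of the call, Theorem 3 and (3) therefore give

$$\mathcal P\big((U\setminus R_{g^\circ})\cap\{h_t^*\ne h^\circ\}\big)\le(2K+1)\Delta .$$

Let $E_0$ be the event that $Y_t=h^\circ(X_t)$ on all rounds of the call with $X_t\in U\setminus R_{g^\circ}$. It fails with probability at most $(2K+1)m\Delta$. On $E_0$, the concept $h^\circ$ witnesses that $g^\circ\in G'$.

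We next prove (c). On $E_0$, either $U'=U$, or all targets in $J$ lie within $\mu_U$-distance $r+\eta+60\rho\le62\rho$ of the $g$ picked in Step 5. In both cases the quantity in (c) is at most $2K\Delta$, by Theorem 3. Off $E_0$, it is at most $\mu(h_t^*\ne h^*_{t'})\le r\le\rho$. Its expectation is thus at most $2K\Delta+(2K+1)m\rho\Delta$. By (4), we may take

$$K'=2K+2(2K+1)c_1d\ln M .$$

For (b), note that $E_0$ fails with probability at most $(2K+1)\sqrt{d\Delta}$, which is at most $1/32$ for small $\Delta$. Each of the following events also fails with probability at most $1/32$.

*$E_1$: at most $m\rho$ rounds of the call have $Y_t\ne h^\circ(X_t)$.* The expected number of such rounds is at most $m^2\Delta\le m\rho/64$, so Markov's inequality applies.

*$E_2$: for every $g\in G$, at most $6m\rho$ points of the call fall in $U\cap R_g$.* By Theorem 3 and (3), $\mathcal P(U\cap R_g)\le2M\eta+\Delta\le3\rho$. A Chernoff bound gives failure probability at most $e^{-m\rho}\le M^{-6d}$ for each $g$. By (F3) and $M\ge32$, we have $|G|\le e(d+1)(1024eM^2)^d\le M^{5d}$, so a union bound suffices.

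*$E_3$: every $h\in\mathbb C$ that differs from $h^\circ$ on at most $7m\rho$ of the call's points in $U$ has $\mathcal P(U\cap\{h\ne h^\circ\})\le29\rho$.* By a Chernoff bound, the number $N_U$ of points in $U$ is between $m\mathcal P(U)/2$ and $2m\mathcal P(U)$, except with probability $1/64$. Given such an $N_U$, apply (F4) to $\mathcal P(\cdot\mid U)$, and multiply by $\mathcal P(U)\le2N_U/m$. This bounds the probability in question by

$$28\rho+\frac{2c'd\ln(2052c_1M^2)}{m}\ \le\ 28\rho+\frac{2c'\ln(2052c_1M^2)}{c_1\ln M}\,\rho\ \le\ 29\rho,$$

when $c_1$ is a sufficiently large universal constant.

With probability at least $7/8$, all four events hold. In that case, let $g\in G'$ have witness $h$. Among the call's points in $U$, the concepts $h$ and $h^\circ$ can differ only where $X_t\in R_g$ or $Y_t\ne h^\circ(X_t)$. There are at most $7m\rho$ such points. Hence

$$\mu_U(g\ne h^\circ)\le\eta+29\rho+\Delta\le30\rho .$$

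So $G'$ is nonempty and has diameter at most $60\rho$, and Step 5 gives $\mu(U')\le62M\rho\le\mu(U)/8$. Since $U'\subseteq U$ always, $\mathbb E\,\mu(U')\le\mu(U)/4$. ∎

The prediction rule is a version of Long's noise-tolerant one-inclusion strategy [Lon99]. We include a proof of the form we need.

**Lemma 3.** *There is a rule assigning $\pi(Z,x)\in[0,1]$ to each finite multiset $Z$ of labeled examples and each $x\in\mathcal X$, with the following property. For every $Z=\{(x_i,y_i)\}_{i=1}^m$ and $h\in\mathbb C$,*

$$\sum_{i=1}^m|\pi(Z^{-i},x_i)-y_i|\le40\big(d+|\{i:h(x_i)\ne y_i\}|\big),$$

*where $Z^{-i}$ omits the $i$-th example.*

*Proof.* Fix a sequence of $m$ points. For $j\ge0$, let $W_j\subseteq\{0,1\}^m$ consist of the vectors within Hamming distance $a_j=2^jd$ of a labeling of these points by $\mathbb C$. If $W_j$ shatters $v\ge a_j$ coordinates, then Sauer's lemma and the size of a Hamming ball give $2^v\le(ev/a_j)^{2a_j}$, so $v\le10a_j$. Orient each $W_j$ by (F5). Then orient each edge of the cube as in the first $W_j$ containing both its endpoints.

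Let $y$ be at distance $k$ from the labelings by $\mathbb C$, and let $j$ be least with $a_j\ge k+1$. Then $a_j\le2(d+k)$, and all edges at $y$ lie in $W_j$. So the out-degree of $y$ is at most $\sum_{j'\le j}10a_{j'}\le40(d+k)$.

Given $Z$ and $x$, put their points in uniformly random order. The labels in $Z$ determine an edge of the corresponding cube. Let $\pi(Z,x)$ be the probability that the head of this edge labels $x$ by $1$. The sum in the lemma is then the expected out-degree of the label vector of $Z$ under a random ordering. ∎

Our sample is assembled from different times in different parts of $\mathcal X$. The next lemma shows that this costs only a constant factor.

**Lemma 4.** *Fix a partition $V_0,\ldots,V_\ell$ of $\mathcal X$, and distinct rounds $t_{j,u}$ for $0\le j\le\ell$ and $1\le u\le n$. Form $Z$ by including $(X_t,Y_t)$, for $t=t_{j,u}$, exactly when $X_t\in V_j$ and an independent coin with heads probability $1/4$ lands heads. Then for every $h\in\mathbb C$,*

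$$\mathbb E\int|\pi(Z,x)-h(x)|\,d\mathcal P(x)\le\frac{323d}n+82\nu,\qquad\text{where }\ \nu=\frac1n\sum_{j,u}\mathcal P\big(V_j\cap\{h^*_{t_{j,u}}\ne h\}\big).$$

*Proof.* Let $Z^{j,u}$ be $Z$ without the contribution, if any, of round $t_{j,u}$. It is independent of that round's point and coin. Taking expectations in Lemma 3 gives

$$\frac14\sum_{j,u}\mathbb E\int_{V_j}|\pi(Z^{j,u},x)-h^*_{t_{j,u}}(x)|\,d\mathcal P(x)\le40\Big(d+\frac{n\nu}4\Big).$$

By the triangle inequality,

$$\sum_{j,u}\mathbb E\int_{V_j}|\pi(Z^{j,u},x)-h(x)|\,d\mathcal P(x)\le160d+41n\nu .\tag{5}$$

Let $e_j=\int_{V_j}|\pi(Z,x)-h(x)|\,d\mathcal P(x)\le\mathcal P(V_j)$, and let $\tau_j$ count the tails among the rounds $t_{j,1},\ldots,t_{j,n}$. Chebyshev's inequality gives $\mathbb P(\tau_j<n/2)\le3/n$. On tails we have $Z^{j,u}=Z$, so the left side of (5) is at least

$$\sum_j\mathbb E[\tau_je_j]\ \ge\ \frac n2\sum_j\Big(\mathbb E\,e_j-\frac3n\mathcal P(V_j)\Big)=\frac n2\Big(\sum_j\mathbb E\,e_j-\frac3n\Big).$$

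Rearranging proves the lemma. ∎

We can now assemble the proof of the upper bound.

*Proof of Theorem 4.* By Lemma 2(a), the calls to Shrink in one block take at most $4c_1d\ln(M)/r_0\le\sqrt{d/\Delta}\le w/2$ rounds in total. They therefore fit in the first half of the block, while by (2) the rounds of Step 4 lie in the second half. The regions $U_I$ are thus jointly independent of all points and coins used in Step 4.

**The regions.** Every window $I$ of level $k$ satisfies

$$\mathbb E\,\mu(U_I)\le1024Mr_k.\tag{6}$$

This holds at level $H$ by the choice of $H$. If it holds at level $k+1$, then Lemma 2(b) gives the bound $256Mr_{k+1}+512Mr_k=1024Mr_k$ at level $k$.

Let $I^+$ consist of the rounds of $I$ and of the block preceding it, if there is one. By (2), $2\Delta|I^+|\le2^{k+2}w\Delta\le r_k$. Also, $I^+\subseteq\mathrm{parent}(I)^+$. A point outside $U_I$ was removed by one of at most $H$ calls, made for $I$ or for its ancestors. So Lemma 2(c) and (3) give

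$$\mathbb E\,\mathcal P\big(\{h_t^*\ne h_{t'}^*\}\setminus U_I\big)\le(HK'+1)\Delta\qquad\text{for all }t,t'\in I^+.\tag{7}$$

**The error.** Fix a round $T$ in block $B+1$, where $B\ge2^H$. This covers every $T>t_0+2^Hw$, and $t_0+2^Hw\le\mathrm{poly}(d,1/\Delta)$.

List blocks $b_0<b_1<\cdots<b_\ell=B$ as follows. Start with the largest multiple of $2^H$ not exceeding $B$. Continue with the later multiples of $2^{H'}$ up to $B$. Finish with every block after the last one listed, up to $B$. By (2),

$$\ell\le2^{H-H'}+2^{H'}\le3\Delta^{-1/4}.$$

We have $U(b_0)=\mathcal X$. For $j\ge1$, we have $U(b_j)=U_{I_j}$, where $I_j$ is the window of blocks $b_{j-1}+1,\ldots,b_j$. Any block $b$ strictly between $b_{j-1}$ and $b_j$ has $U(b)\subseteq U(b_j)$, so none of its examples survives block $b_j$.

Conditional on the regions, $Z_B$ therefore has exactly the form in Lemma 4. The parts are

$$V_j=U(b_j)\setminus\bigcup_{i>j}U(b_i),$$

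and $t_{j,1},\ldots,t_{j,n}$ are the last $n$ rounds of block $b_j$. We apply the lemma with $h=h_T^*$.

To bound $\nu$, fix $u$ and write $t_j=t_{j,u}$. Suppose $x\in V_j$ and $h^*_{t_j}(x)\ne h^*_T(x)$. Then either $h^*_{t_\ell}(x)\ne h_T^*(x)$, or $h^*_{t_{i-1}}(x)\ne h^*_{t_i}(x)$ for some $i>j$. In the latter case $x\notin U_{I_i}$. Since the $V_j$ are disjoint,

$$\sum_{j=0}^\ell\mathcal P\big(V_j\cap\{h^*_{t_j}\ne h_T^*\}\big)\le2w\Delta+\sum_{i=1}^\ell\mathcal P\big(\{h^*_{t_{i-1}}\ne h^*_{t_i}\}\setminus U_{I_i}\big).$$

Both $t_{i-1}$ and $t_i$ lie in $I_i^+$. Averaging over $u$, and using (2) and (7),

$$\mathbb E\,\nu\le8\alpha+3\big(K'\log_2(1/\Delta)+1\big)\Delta^{3/4}\le8\alpha+\sqrt\Delta\le9\alpha$$

for small $\Delta$. By Lemma 4, and allowing for the failure of (3),

$$\mathbb P(\hat Y_T\ne Y_T)\le323\alpha+738\alpha+\Delta\le c\alpha=\epsilon .$$

**The labels.** A window of level $H$ has $2^Hw$ rounds and contains fewer than $2^{H+1}$ calls to Shrink. By Lemma 2(a), these calls request $O(2^HdM\ln M)$ labels in expectation. By (3) and (6), the expected number of requests in Step 4 during the window is at most

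$$\sum_{k\in\{0,H',H\}}2^{H-k}\,n\,(1024Mr_k+\Delta)=O(2^HnMr_0).$$

Allowing again for the failure of (3), the label rate is at most

$$\Delta+O\Big(\frac{dM\ln M+nMr_0}{w}\Big)=O\left(\frac{d\Delta}\alpha\Big(M\ln M+M^2\frac{\sqrt{d\Delta}}\alpha\Big)\right).$$

Substituting $M=32\lambda$ and $\alpha=\epsilon/c$ completes the proof. ∎

*Proof of Theorem 1.* Theorem 2 gives the lower bounds, and Theorem 4 gives the upper bound when $1\le\lambda<\infty$. In the remaining cases, keep the values of $\alpha$, $n$, and $w$ above.

If $\lambda=\infty$, omit Shrink and take $U(b)=\mathcal X$ in every block. Lemma 4, with $\ell=0$ and $\nu\le2w\Delta\le8\alpha$, gives error at most $\epsilon$. The label rate is at most $n/w\le d\Delta/\alpha^2$.

If $\lambda=0$, apply Theorem 3 with $r=1$, $\delta=2\Delta$, and any empirical measure $\mu$ satisfying (3). Then $\mu(R)=0$. For small $\Delta$, it follows that $\mathcal P(h^*_t\ne h^*_{t'})\le(2K+1)\Delta\le\alpha$ for all $t,t'$. By Lemma 4, a sample from the first $n$ rounds gives error at most $\epsilon$ on every later round. No further labels are needed, so $Q=0$. ∎

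*Remark.* Theorem 1 is tight in $\epsilon$ and $\Delta$, but not in the parameters of the class. For $1\le\lambda\le1/(26\epsilon)$, Theorems 2 and 4 differ by a factor $O(d\,\mathrm{Log}(\lambda))$ when $\epsilon\ge\lambda\sqrt{d\Delta}$, and by a factor $O(d\lambda)$ in general. The threshold $\Delta_0$ depends on the size of an excluded spider through (F1) and (F2), and may be very small. The algorithm is given $\Delta$, and we make no claim about its running time.
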